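\documentclass[preprint,authoryear,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm,booktabs}

\newtheorem{thm}{Theorem}[subsection]
\newtheorem{theorem}[thm]{Theorem}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}

\def\A{\mathcal{A}}
\def\B{\mathcal{B}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\Cat{\mathsf{C}}
\def\eps{\varepsilon}
\def\Var{\operatorname{Var}}
\def\Eff{\operatorname{Eff}}
\def\Sym{\operatorname{Sym}}

\begin{document}

\begin{frontmatter}

\title{On the efficiency of shells of even unimodular lattices in spherical Monte Carlo simulations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Spherical Monte Carlo estimates a multivariate normal probability by averaging a radial integral over a randomly rotated set of directions. Teng, Kang and Fuh use the shortest vectors of a lattice, namely $E_8$ in dimension 8 and the Leech lattice in dimension 24. This paper determines how much is typically gained by passing to longer vectors. Fix an even unimodular lattice and a region, use the vectors of squared length $2n$, and define the efficiency as the variance ratio per direction. As $n\to\infty$ along a set of density one, the efficiency is $(\log n)^{\gamma+o(1)}$. Here $\gamma\approx0.198$ for orthants with vertex at the mean, $\gamma\approx0.421$ for orthants and rectangles with the mean in their interior, and $\gamma=1$ for ellipsoids centred at the mean that are not bounded by a density contour. The exponents have closed forms and do not depend on the lattice, the dimension or the covariance matrix. No region has a typical exponent above one, unless the even part of its radial integral is a polynomial. The proofs use no unproved hypothesis.
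\end{abstract}

\begin{keyword}
spherical \sep simulation \sep variance lower bound \sep lattice \sep Sato--Tate law.
\end{keyword}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Multivariate normal probabilities enter the likelihood of probit models, the calibration of simultaneous tests and the measurement of portfolio risk. Beyond a few dimensions they are usually obtained by simulation, cf.\ \cite{GB}. The spherical methods of \cite{Deak} and \cite{MG} integrate along rays from the mean and average over a randomly rotated finite set $V$ of directions. \cite{TKF} proposed to take for $V$ the normalized shortest vectors of a lattice with a large kissing number. They compare lattices by the variance ratio against crude Monte Carlo divided by $|V|$, which we call the \emph{efficiency}. For an orthant probability in dimension 24, their Table 6 reports an efficiency of 7.8 for the Leech lattice, against at most 3.1 for three classical lattices.

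A lattice has only finitely many shortest vectors. The natural way to refine the rule is to use a later \emph{shell}, that is, all lattice vectors of some larger length. This gives arbitrarily large sets that keep the symmetries of the lattice. We ask whether their efficiency grows, and how fast.

Earlier work points in two directions. On the one hand, the strength of the shells as spherical designs suggests no improvement. Every shell of $E_8$ is a 7-design, and Lehmer's conjecture on the Ramanujan function says that none is an 8-design, cf.\ \cite{HP}. Likewise, for shells of $\Z^3$ and polynomially shrinking caps, \cite{BRS} conjectured the same variance as for independent points. Results towards their conjecture are in \cite{HR}, \cite{Shubin} and \cite{Lutsko}. On the other hand, \cite{LRS} proved that the $n$th normalized coefficient of a fixed Hecke eigenform is at most $(\log n)^{-1/2+o(1)}$ in absolute value for almost all $n$. This is the closest earlier result. It gives a logarithmic gain for polynomial integrands, which involve only finitely many eigenforms. An orthant probability involves eigenforms of unbounded weight, and for each $n$ a few of them have unusually large coefficients.

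In this paper we find the exact exponent of the typical gain, for every even unimodular lattice. There are two main results. First, for a region with a definite order of smoothness, the efficiency of almost all shells is a power of $\log n$ whose exponent is given by a fractional moment of the Sato--Tate law. For orthants with vertex at the mean, the exponent is
\[
\frac32\log\frac{\Gamma(5/3)\,\Gamma(8/3)}{\Gamma(7/3)}\approx0.198 .
\]
Second, apart from a degenerate case, no region has a typical exponent above one, and this value is attained. To our knowledge, neither the unbounded gain for non-smooth regions nor the matching lower bounds on the variance were known.

The remainder is arranged as follows. \S\ref{sec:method} formulates the problem and states the main theorems. \S\ref{sec:link} links the variance to modular forms and explains the origin of the exponents. \S\ref{sec:examples} treats orthants, rectangles and ellipsoids, and \S\ref{sec:conclusion} concludes. All proofs are in the appendices.

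\section{Spherical Monte Carlo with lattice shells}
\label{sec:method}

\subsection{Problem formulation}

After an affine change of variables, the quantity of interest is $p_\A=P\{Z\in\A\}$, where $Z$ is standard normal in $\R^d$ and $\A$ is a Borel set. Let $r\sim\chi(d)$, and let
\[
f_\A(u)=P\{ru\in\A\},\qquad u\in S^{d-1},
\]
be the radial integral. For a finite set $V\subset S^{d-1}$ and a uniformly distributed orthogonal matrix $T$, the estimator of \cite{TKF} and its efficiency are
\[
\hat p^V_*=\frac1{|V|}\sum_{v\in V}f_\A(Tv),\qquad
\Eff(V,\A)=\frac{p_\A(1-p_\A)}{|V|\Var(\hat p^V_*)} .
\]
Their estimators $\hat p^V$ and $\hat p^V_{AT}$ sample the radii. Both have conditional expectation $\hat p^V_*$ given $T$, so our lower bounds on the variance apply to them too. For a cone with apex at the origin, the three estimators coincide.

Throughout, $\Lambda\subset\R^d$ is a fixed \emph{even unimodular} lattice: it has covolume one, and all its squared lengths are even integers. Then $8\mid d$. Put $\kappa=d/2$ and
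\[
V_n=\{\,v/\sqrt{2n}\;:\;v\in\Lambda,\ |v|^2=2n\,\}.
\]
The sets proposed by \cite{TKF} for $d=8$ and $d=24$ are $V_1$ for $E_8$ and $V_2$ for the Leech lattice. It is classical that $|V_n|\asymp n^{\kappa-1}$ for all $n\ge n_0=n_0(\Lambda)$, cf.\ \cite{Iwaniec}. Thus $\log n$ may be replaced by $\log|V_n|$ in the theorems below.

Constants implied by $\ll$, $\gg$, $\asymp$ and $O(\cdot)$ may depend on $\Lambda$, $\A$ and other fixed parameters. A property holds for \emph{almost all} $n$ if it fails for only $o(x)$ integers $n\le x$. A bound with $o(1)$ in the exponent holds for almost all $n$ if, for each $\eps>0$, it holds for almost all $n$ with an error of at most $\eps$ in the exponent.

\subsection{Variance reduction for regions of finite order}

Let $W_k$ be the squared norm of the component of $f_\A$ in the space $H_k$ of spherical harmonics of degree $k$. Norms refer to the uniform probability measure on the sphere. Since $V_n=-V_n$, odd degrees do not contribute to the variance, and from now on $k$ is a positive even integer unless stated otherwise. We say that $\A$ has \emph{order} $s\in(0,\infty)$ if
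\begin{equation}\label{eq:order}
W_k\ll k^{-1-2s}\quad\text{for all }k,\qquad
\sum_{k>K}W_k\gg K^{-2s}\quad\text{for all }K\ge1 .
\end{equation}
For the polyhedra in \S\ref{sec:examples}, a jump of $f_\A$ gives order $1/2$ and a jump of its gradient gives order $3/2$.

Let $d\mu=(2\pi)^{-1}\sqrt{4-\lambda^2}\,d\lambda$ be the Sato--Tate law on $[-2,2]$, and define
\begin{gather*}
\Cat(\alpha)=\int|\lambda|^{2\alpha}d\mu=\frac{\Gamma(2\alpha+1)}{\Gamma(\alpha+1)\Gamma(\alpha+2)},\\
\gamma(s)=-(1+s)\log\Cat\Big(\frac1{1+s}\Big).
\end{gather*}
The function $\log\Cat$ is strictly convex, vanishes at $0$ and $1$, and has derivative $\int\log\lambda^2\,d\mu=-1$ at $0$. Hence $\gamma(s)$ increases from $0$ to $1$ as $s$ runs from $0$ to $\infty$.

\begin{theorem}\label{thm:main}
Let $\Lambda$ be even unimodular and let $\A$ have order $s$. Then, for almost all $n$,
\[
\Eff(V_n,\A)=(\log n)^{\gamma(s)+o(1)} .
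\]
The inequality ``$\ge$'' needs only the first condition in \eqref{eq:order}.
\end{theorem}

The proof of Theorem \ref{thm:main} is in \ref{app:main}.

\subsection{A limit for general regions}

The next bound needs no regularity of the region.

\begin{theorem}\label{thm:ceiling}
Let $\Lambda$ be even unimodular. Suppose that $W_k>0$ for infinitely many even $k$, that is, $f_\A(u)+f_\A(-u)$ is not almost everywhere equal to a polynomial. Then, for almost all $n$,
\[
\Eff(V_n,\A)\le(\log n)^{1+o(1)} .
\]
If $f_\A$ is also infinitely differentiable, then $\Eff(V_n,\A)=(\log n)^{1+o(1)}$ for almost all $n$.
\end{theorem}

The proof of Theorem \ref{thm:ceiling} is in \ref{app:ceiling}. Some hypothesis is necessary, since the variance is zero for a ball centred at the origin and for a half-space through it.

Both theorems describe typical shells. The gain disappears if the normalized variance is averaged over $n$, while some rare shells are much better than typical ones.

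\begin{proposition}\label{prop:rare}
Let $\Lambda$ be even unimodular and let $\A$ have order $s$. There is a $c>0$ such that
\begin{enumerate}
\item $x^{-1}\sum_{n_0\le n\le x}\Eff(V_n,\A)^{-1}\ge c$ for all large $x$;
\item $\Eff(V_n,\A)\ge\exp\big(c(\log n)^{1/3}\big)$ for infinitely many $n$.
\end{enumerate}
\end{proposition}

The proof of Proposition \ref{prop:rare} is in \ref{app:rare}. It follows that neither inequality in Theorem \ref{thm:main} holds for all large $n$.

\section{The linkage to modular forms}
\label{sec:link}

\subsection{Hecke eigenvalues}
\label{sub:facts}

We first collect the known results that are used. General references are \cite{Iwaniec} and \cite{IK}. The letter $q$ denotes a prime, $\pi(t)$ counts the primes up to $t$, and $\tau(n)$ counts the divisors of $n$.

Let $\B_k$ be the basis of normalized Hecke eigenforms of the space of cusp forms of weight $k+\kappa$ for $SL_2(\Z)$, so that $|\B_k|\ll k$. Write the $n$th Fourier coefficient of $g\in\B_k$ as $\lambda_g(n)n^{(k+\kappa-1)/2}$. The numbers $\lambda_g(n)$ are real, and the Hecke relations and the bound of \cite{Deligne} read
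\begin{equation}\label{eq:hecke}
\lambda_g(m)\lambda_g(n)=\sum_{a\mid(m,n)}\lambda_g(mn/a^2),\qquad|\lambda_g(n)|\le\tau(n).
\end{equation}
With the Petersson inner product, put $\omega_g=\Gamma(k+\kappa-1)(4\pi)^{1-k-\kappa}/\langle g,g\rangle$. By \cite{HL} and the appendix to that paper,
\begin{equation}\label{eq:omega}
\omega_g=k^{-1+o(1)}\quad\text{as }k\to\infty,\text{ uniformly in }g\in\B_k .
\end{equation}
The Petersson formula, with the trivial bound for Kloosterman sums and $|J_\nu(t)|\le(t/2)^\nu/\nu!$ for Bessel functions, gives
\begin{equation}\label{eq:petersson}
\sum_{g\in\B_k}\omega_g\lambda_g(m)\lambda_g(n)=\delta_{mn}+O(2^{-k})\qquad(m,n\le k/100).
\end{equation}
In particular, $\sum_{g\in\B_k}\omega_g\ll1$.

The deepest input is the effective joint Sato--Tate theorem of \citet[Theorem 2.1]{Thorner}, which builds on \cite{NT}. Eigenforms of level one have no complex multiplication, and distinct ones are not twists of each other. The theorem therefore takes the following form. If $g\ne h$ are eigenforms of level one with weights at most $K$, and $\mathcal I,\mathcal I'\subset[-2,2]$ are intervals, then for $t\ge3$
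\begin{equation}\label{eq:ST}
\frac{\#\{q\le t:\lambda_g(q)\in\mathcal I,\ \lambda_h(q)\in\mathcal I'\}}{\pi(t)}
=\mu(\mathcal I)\mu(\mathcal I')+O\Big(\frac{\log(K\log t)}{\sqrt{\log t}}\Big),
\end{equation}
with an absolute constant. The same estimate holds for a single form.

\subsection{Decomposition of the variance}

Let $P_k$ be the Gegenbauer polynomial of degree $k$ for $S^{d-1}$, with $P_k(1)=1$. The addition formula provides a map $\Phi_k:S^{d-1}\to H_k$ whose coordinates are harmonics of degree $k$ and which satisfies $\langle\Phi_k(v),\Phi_k(v')\rangle=P_k(v\cdot v')$. Define
\[
u_k(n)=n^{-(\kappa-1)/2}\sum_{v\in V_n}\Phi_k(v),\qquad S(n)=\sum_kW_k\|u_k(n)\|^2 .
\]
By Schur orthogonality, degree $k$ contributes $W_kP_k(v\cdot v')$ to the covariance of $f_\A(Tv)$ and $f_\A(Tv')$. Hence $\Var(\hat p_*^{V_n})=n^{\kappa-1}|V_n|^{-2}S(n)$ and, when $0<p_\A<1$,
\begin{equation}\label{eq:S}
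\Eff(V_n,\A)\asymp1/S(n)\qquad(n\ge n_0).
\end{equation}
The theta series of $\Lambda$ weighted by a harmonic polynomial of degree $k$ is a cusp form of weight $k+\kappa$ and level one. So there are vectors $\xi_g\in H_k$, independent of $n$, with
\[
u_k(n)=\sum_{g\in\B_k}\lambda_g(n)\,\xi_g .
\]
We need estimates for these vectors that are uniform in the degree.

\begin{lemma}\label{lem:genus}
There is a $c>0$, depending only on $\Lambda$, such that for every $k$
\begin{enumerate}
\item $\big\|\sum_{g\in\B_k}c_g\xi_g\big\|^2\le c^{-1}\sum_{g\in\B_k}\omega_gc_g^2$ for all real numbers $c_g$;
\item $\|u_k(n)\|^2\ge c$ whenever $n_0\le n\le ck$.
\end{enumerate}
\end{lemma}

The proof of Lemma \ref{lem:genus} is in \ref{app:genus}. It rests on an identity that is essentially due to \cite{Zagier}.

\subsection{Typical integers}
\label{sub:model}

We use the independent model of \cite{Kubilius}. Let the $\nu_q$ be independent with $P\{\nu_q=j\}=(1-1/q)q^{-j}$ for $j\ge0$, and put
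\[
M(a,b)=\prod_{a<q\le b}q^{\nu_q},\quad M=M(1,x),\quad L=\log\log x,\quad y=\exp(L^{10}).
\]
Since $E\,\tau(M(1,z))=\prod_{q\le z}(1-1/q)^{-1}\ll\log z$, Markov's inequality gives
\begin{equation}\label{eq:tau}
P\{\tau(M(1,z))\le(\log z)^2\}\to1\qquad(z\to\infty).
\end{equation}
Each $\nu_q$ can be coupled with a Poisson variable of mean $1/q$ so that, except with probability $O(q^{-2})$, the two agree and are at most one. Hence, outside an event of probability $O(1/z)$,
\begin{equation}\label{eq:poisson}
M(z,x)=Q_1\cdots Q_J\quad\text{with distinct factors}.
\end{equation}
Here $J$ is Poisson with mean $\sum_{z<q\le x}1/q$, and each $Q_i$ is a prime in $(z,x]$ drawn with probability proportional to $1/q$. The variables $J,Q_1,Q_2,\dots$ and $M(1,z)$ are independent.

The next lemma carries conclusions from the model to the integers, at the cost of one extra prime factor.

\begin{lemma}\label{lem:transfer}
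Let $\mathcal G$ be a set of integers with $P\{M\notin\mathcal G\}\le\eta$. For each $m\in\mathcal G$, let $\mathcal Q_m$ be a set of primes that omits at most $\eta\pi(t)$ primes up to $t$, for every $t\ge y$. Then all but $O(\eta x)+o(x)$ integers $n\le x$ have the form $n=mq$ with $m\in\mathcal G$, $q\in\mathcal Q_m$ and $q\nmid m$. The implied constant is absolute.
\end{lemma}

Small primes are the main obstacle to a lower bound on $S(n)$. The estimate \eqref{eq:ST} says nothing about them, and it is not known whether $\lambda_g(q)$ can vanish. We show instead that they rarely suppress too many forms at once.

\begin{lemma}\label{lem:small}
Fix $\eps>0$. Let $k\to\infty$ and $k\le z\le\exp((\log k)^{11})$. With probability $1-o(1)$, uniformly in $z$, at least $k^{1-\eps}$ forms $g\in\B_k$ satisfy
\[
\lambda_g(M(1,z))^2\,\|\xi_g\|^2\ge k^{-1-\eps}.
\]
\end{lemma}

The proofs of Lemmas \ref{lem:transfer} and \ref{lem:small} are in \ref{app:model}.

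The following heuristic explains the exponent, and \ref{app:main} makes it rigorous. A typical $n\le x$ has about $L$ prime factors. So $\lambda_g(n)^2$ resembles a product of $L$ independent squared Sato--Tate variables, and it exceeds $e^{aL}$ with a large-deviation probability $e^{-I(a)L}$. About $K^2$ forms have degree comparable to $K$, and each enters $S(n)$ with weight about $K^{-2-2s}$. One of them reaches $e^{aL}$ as soon as $K^2=e^{I(a)L}$, and it then contributes $e^{(a-(1+s)I(a))L}$. The maximum over $a$ is $e^{-\gamma(s)L}$. This is the mechanism of the low-temperature phase in the random energy model of \cite{Derrida}. We borrow from that subject the use of a fractional moment for one inequality and a second moment for the other.

\section{Orthants, rectangles and ellipsoids}
\label{sec:examples}

\subsection{The exponents}

\begin{proposition}\label{prop:regions}
Let $8\mid d$ and $\A\subset\R^d$.
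\begin{enumerate}
\item A convex polyhedral cone with apex at the origin and nonempty interior, other than $\R^d$ or a half-space, has order $1/2$.
\item A convex polyhedron with the origin in its interior, other than $\R^d$, a half-space or a slab, has order $3/2$.
\item Let $\A$ be a half-space whose boundary misses the origin, or an ellipsoid centred at the origin that is not a ball. Then $f_\A$ is infinitely differentiable and $W_k>0$ for infinitely many even $k$.
\end{enumerate}
\end{proposition}

The proof of Proposition \ref{prop:regions} is in \ref{app:regions}. Returning to the original coordinates, we obtain the following from Theorems \ref{thm:main} and \ref{thm:ceiling}.

\begin{corollary}
Let $\Lambda$ be even unimodular and let $X\sim N_d(0,\Sigma)$ with $\Sigma$ nonsingular. For each event in Table \ref{tab:exp}, the efficiency of $V_n$ is $(\log n)^{\gamma+o(1)}$ for almost all $n$, with $\gamma$ as listed.
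\end{corollary}

\begin{table}[ht]
\caption{Exponent of the typical efficiency. In the second row, $-\infty\le a_i<0<b_i<\infty$. In the third row, $Q$ is positive definite and not a multiple of $\Sigma^{-1}$.}
\label{tab:exp}
\centering
\begin{tabular}{lcl}
\toprule
Event & Order & $\gamma$\\
\midrule
$X_i\le0$ for all $i$ & $1/2$ & $-\tfrac32\log\Cat(\tfrac23)\approx0.198$\\[2pt]
$a_i\le X_i\le b_i$ for all $i$ & $3/2$ & $-\tfrac52\log\Cat(\tfrac25)\approx0.421$\\[2pt]
$X'QX\le1$ & smooth & $1$\\
\bottomrule
\end{tabular}
\end{table}

The first row contains the test region $O_1$ of \cite{TKF}. The second contains $R_1$ and $O_2$, the latter being the region on which they tested the Leech lattice.

\subsection{Comparison with other sets of directions}

These logarithmic limits are specific to lattice shells, as the usual stratification argument shows, cf.\ \cite{Beck}. Divide the sphere into $N$ cells of equal area and diameter $O(N^{-1/(d-1)})$, and draw one uniform point from each. For a cone as in Proposition \ref{prop:regions}, only $O(N^{1-1/(d-1)})$ cells meet any rotated copy of the boundary. In the other two cases $f_\A$ is Lipschitz. In all three cases the mean squared error is $O(N^{-1-1/(d-1)})$, so some fixed set of $N$ points has efficiency $\gg N^{1/(d-1)}$. Almost all shells fall short of such a set by a power of their cardinality.

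\section{Conclusion}
\label{sec:conclusion}

For $E_8$, the Leech lattice and every other even unimodular lattice, later shells improve the efficiency without bound on the regions of Table \ref{tab:exp}. For almost all shells the improvement is only a power of the logarithm, and the power is determined by the smoothness of the radial integral.

The results are asymptotic in $\log\log n$, with the lattice and the region fixed, so they do not predict numerical values for the first few shells. They also leave open the lattices of \cite{TKF} that are not even unimodular. Finally, Proposition \ref{prop:rare} shows that the best shells beat every power of the logarithm. We do not know whether any sequence of shells gains a power of $n$ on an orthant.

\appendix

\section{Proof of Lemma \ref{lem:genus}}
\label{app:genus}

There are finitely many isometry classes of even unimodular lattices in $\R^d$. A bar denotes the average over them, with weights proportional to the reciprocal order of the automorphism group. A nonnegative quantity attached to $\Lambda$ is at most a constant, depending only on $\Lambda$, times its average.

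Let $\rho(m,t,n)$ count the pairs of lattice vectors with squared lengths $2m$ and $2n$ and inner product $t$. By the theorem of \cite{Siegel}, the numbers $\bar\rho(m,t,n)$ are the Fourier coefficients of the Eisenstein series of degree two and weight $\kappa$. By \citet[\S\S2 and 6]{EZ}, for $m,n\ge1$,
\begin{equation}\label{eq:maass}
\bar\rho(m,t,n)=b\sum_{a\mid(m,t,n)}a^{\kappa-1}e_\kappa(mn/a^2,t/a).
\end{equation}
Here $b=-2\kappa/B_\kappa>0$, with $B_\kappa$ the Bernoulli number, and $e_\kappa(n,t)$ is the coefficient of $e^{2\pi i(nz+t\zeta)}$ in the Jacobi--Eisenstein series
\[
E_{\kappa,1}(z,\zeta)=\sum_{G\in\Gamma_\infty\backslash SL_2(\Z)}\ \sum_{\ell\in\Z}e^{2\pi i(\ell^2z+2\ell\zeta)}\Big|_{\kappa,1}G ,
\]
where $\Gamma_\infty$ is the stabilizer of $\infty$. The explicit formula in \S2 of that book gives $e_\kappa(n,t)\ll(4n-t^2)^{\kappa-3/2}$ for $4n>t^2$.

\citet[\S3]{EZ} construct a differential operator, followed by restriction to $\zeta=0$, that acts by
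\[
e^{2\pi i(nz+t\zeta)}\longmapsto(4n)^{k/2}P_k\Big(\frac t{2\sqrt n}\Big)e^{2\pi inz}
\]
and carries the action $|_{\kappa,1}$ to the usual action of weight $k+\kappa$. The multiplier is a polynomial in $n$ and $t$, and it equals $(2\ell)^k$ at $(\ell^2,2\ell)$. So $E_{\kappa,1}$ is sent to $2\sum_{\ell\ge1}(2\ell)^k\mathcal P_{\ell^2}$, where
\[
\mathcal P_j=j^{-(k+\kappa-1)/2}\sum_{g\in\B_k}\omega_g\lambda_g(j)\,g
\]
is the $j$th Poincar\'e series. The double sum over $G$ and $\ell$ converges absolutely because $\kappa\ge4$. Put $D_g=\sum_{\ell\ge1}\lambda_g(\ell^2)\ell^{1-\kappa}$, which is $O(1)$ by \eqref{eq:hecke}. Comparing coefficients gives
\[
\sum_te_\kappa(n,t)P_k\Big(\frac t{2\sqrt n}\Big)=2n^{(\kappa-1)/2}\sum_{g\in\B_k}\omega_gD_g\lambda_g(n).
\]
Together with \eqref{eq:maass} and the Hecke relations, this yields
\begin{equation}\label{eq:genus}
\overline{\langle u_k(m),u_k(n)\rangle}=2b\sum_{g\in\B_k}\omega_gD_g\lambda_g(m)\lambda_g(n).
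\end{equation}
As a check on the normalization, take $\Lambda=E_8$, $k=8$ and $m=n=1$. Counting inner products of roots gives $240\cdot720/143\approx1208$ on the left. The right side is about $480\cdot2.840\cdot0.886\approx1208$.

The sequences $\lambda_g$ are linearly independent, so \eqref{eq:genus} gives $\overline{\langle\xi_g,\xi_h\rangle}=2b\,\omega_gD_g\delta_{gh}$. The average of $\|\sum c_g\xi_g\|^2$ is therefore $2b\sum\omega_gD_gc_g^2$, which proves part 1.

For part 2, separate the pairs of equal or opposite vectors:
\[
n^{\kappa-1}\|u_k(n)\|^2=2|V_n|+\sum_{|t|<2n}\rho(n,t,n)P_k\Big(\frac t{2n}\Big).
\]
Write $t=2n\cos\theta$. Since $\sum a^{2-\kappa}<\infty$, \eqref{eq:maass} gives $\rho(n,t,n)\ll(n\sin\theta)^{2\kappa-3}$. Also $|P_k(\cos\theta)|\ll(k\sin\theta)^{1-\kappa}$, cf.\ \citet[Theorem 7.32.2]{Szego}. The last sum is thus $O(n^{\kappa-1}(n/k)^{\kappa-1})$. For $n_0\le n\le ck$ with $c$ small, it is at most $|V_n|$ in absolute value, and part 2 follows. \qed

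\section{Proofs of Lemmas \ref{lem:transfer} and \ref{lem:small}}
\label{app:model}

\paragraph{Proof of Lemma \ref{lem:transfer}}
Let $\mathcal E$ be the set of $n\le x$ with no such representation. Higher prime powers contribute $O(x)$ to $\sum_{n\le x}\log n$, so
\[
\tfrac12(|\mathcal E|-\sqrt x)\log x\le\sum_{n\in\mathcal E}\log n\le\sum_{mq\in\mathcal E,\ q\nmid m}\log q+O(x).
\]
In the last sum, either $m\notin\mathcal G$ or $q\notin\mathcal Q_m$. For $m\le x$ we have $P\{M=m\}\asymp1/(m\log x)$ and $\sum_{q\le x/m}\log q\ll x/m$. Hence the terms with $m\notin\mathcal G$ give $O(\eta x\log x)$. The terms with $m\in\mathcal G$ and $m\le x/y$ give $O(\eta x\log x)$ by the hypothesis on $\mathcal Q_m$. The terms with $m>x/y$ give $O(x\log y)=o(x\log x)$. \qed

\paragraph{Proof of Lemma \ref{lem:small}}
Put $l=\log k$, $z_0=\exp(l^{2/3})$, $M_0=M(1,z_0)$ and $M_1=M(z_0,z)$. All forms in this proof belong to $\B_k$.

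\emph{Step 1: the primes up to $z_0$.}
Since $E\log M_0\ll l^{2/3}$, we have $M_0\le\exp(l^{3/4})$ with probability $1-o(1)$. Fix such a value of $M_0$. We may assume $c\le1/100$ in Lemma \ref{lem:genus}. Let $q$ range over the primes with $\max(M_0,n_0)<q\le ck/M_0$, of which there are $k^{1-o(1)}$. By \eqref{eq:petersson}, the matrix $(\sqrt{\omega_g}\lambda_g(q))_{g,q}$ has squared operator norm at most $2$ for large $k$. Since $u_k(M_0q)=\sum_g\lambda_g(q)\lambda_g(M_0)\xi_g$, part 2 of Lemma \ref{lem:genus} gives
\[
k^{1-o(1)}\le\sum_q\|u_k(M_0q)\|^2\le2\sum_g\omega_g^{-1}\lambda_g(M_0)^2\|\xi_g\|^2 .
\]
By \eqref{eq:omega},
\begin{equation}\label{eq:step1}
\sum_g\lambda_g(M_0)^2\|\xi_g\|^2\ge k^{-o(1)} .
\end{equation}

\emph{Step 2: a large sieve.}
This step and the next follow the method of \cite{DK}. We claim that there is a constant $B$ such that, for $N\ge k^B$ and real $b_m$ supported on squarefree $m\le N$,
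\begin{equation}\label{eq:sieve}
\sum_g\Big(\sum_mb_m\lambda_g(m^2)\Big)^2\ll N(\log N)^8\sum_mb_m^2 .
\end{equation}
By duality, it suffices to bound the absolute row sums of the matrix
\[
A_{gh}=\sum_{m\text{ squarefree}}\lambda_g(m^2)\lambda_h(m^2)e^{-m/N}.
\]
As $|\lambda_g(q^2)|\le3$, we have $A_{gg}\ll N(\log N)^8$. Let $g\ne h$. The lifts $\Sym^2g$ and $\Sym^2h$ are cuspidal and self-dual by \cite{GJ}, and they are distinct by \eqref{eq:ST}. Their Rankin--Selberg $L$-function is therefore entire. On the line $\operatorname{Re}w=3/4$ it satisfies the convexity bound $(k(1+|w|))^{O(1)}$, cf.\ \citet[Chapter 5]{IK}. The Dirichlet series $\prod_q(1+\lambda_g(q^2)\lambda_h(q^2)q^{-w})$ equals this $L$-function times an Euler product with factors $1+O(q^{-2\operatorname{Re}w})$, which is bounded for $\operatorname{Re}w\ge3/4$. Mellin inversion and a shift of the contour give $A_{gh}\ll k^{O(1)}N^{3/4}$. Since $|\B_k|\ll k$, \eqref{eq:sieve} follows for large $B$.

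\emph{Step 3: few pairs are correlated.}
Put
\[
\Delta(g,h)=\sum_{z_0<q\le z}\frac{\lambda_g(q^2)\lambda_h(q^2)}q .
\]
We claim that, uniformly in $h$, at most $k^{o(1)}$ forms $g$ have $|\Delta(g,h)|>1/l$. Cover $(z_0,z]$ by at most $2l^{11}$ disjoint blocks $(U,2U]$ with $U\ge z_0$. For such a $g$, the part $\Delta_U$ of the sum in some block satisfies $|\Delta_U|>l^{-13}$.

Fix the block. Let $j=\lceil Bl/\log U\rceil\ll l^{1/3}$ and $N=(2U)^j$, so that $N\ge k^B$ and $\log N\ll l^{11}$. The sum of $9/q$ over the block is at most one for large $k$. Separating the terms with a repeated prime gives
\[
\Delta_U^{\,j}=\sum_mb_m\lambda_g(m^2)+O(j^2/U).
\]
Here $m$ runs over at most $U^j/j!$ squarefree integers up to $N$, the $b_m$ do not depend on $g$, and $|b_m|\le j!\,(3/U)^j$. The right side of \eqref{eq:sieve} is then $O(18^jj!\,(\log N)^8)=k^{o(1)}$. Since $\log U\ge l^{2/3}$, the error $j^2/U$ is $o(l^{-13j})$. So each $g$ with $|\Delta_U|>l^{-13}$ contributes at least $l^{-26j}/4=k^{-o(1)}$ to the left side of \eqref{eq:sieve}. Summing over the blocks proves the claim.

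\emph{Step 4: the primes between $z_0$ and $z$.}
From $\lambda_g(q)^2=1+\lambda_g(q^2)$ and the independence of the $\nu_q$,
\begin{align*}
E\lambda_g(M_1)^2&=\prod_{z_0<q\le z}\Big(1+\frac{\lambda_g(q^2)}q+O(q^{-2})\Big)=l^{O(1)},\\
E\lambda_g(M_1)^2\lambda_h(M_1)^2&=e^{\Delta(g,h)+O(1/z_0)}\,E\lambda_g(M_1)^2\,E\lambda_h(M_1)^2 .
\end{align*}
We used $\sum_{z_0<q\le z}1/q\ll\log l$, which also gives $e^{\Delta(g,h)}\le l^{O(1)}$ for all pairs, including $g=h$.

With $M_0$ still fixed, let $Y=\sum_g\lambda_g(M_0M_1)^2\|\xi_g\|^2$. By \eqref{eq:step1}, $EY\ge k^{-o(1)}$. By part 1 of Lemma \ref{lem:genus} and \eqref{eq:omega}, each term has expectation at most $k^{-1+o(1)}$. Step 3 now gives
\[
\Var Y\le o\big((EY)^2\big)+k^{-1+o(1)}EY=o\big((EY)^2\big).
\]
So $Y\ge k^{-o(1)}$ with probability $1-o(1)$. By \eqref{eq:hecke} and \eqref{eq:tau}, with probability $1-o(1)$ every term of $Y$ is at most $k^{-1+o(1)}$. The terms below $k^{-1-\eps}$ add up to $O(k^{-\eps})$. Hence at least $k^{1-o(1)}$ terms are at least $k^{-1-\eps}$. \qed

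\section{Proof of Theorem \ref{thm:main}}
\label{app:main}

By \eqref{eq:S}, we must show that $S(n)=e^{(-\gamma(s)+o(1))L}$ for all but $o(x)$ integers $n\le x$. An event is called \emph{likely} if its probability tends to one as $x\to\infty$.

Use \eqref{eq:poisson} with $z=y$. It is likely that $|J-L|\le L^{2/3}$, and we condition on such a value $J=j$. By \eqref{eq:tau}, it is likely that
\begin{equation}\label{eq:divisors}
\tau(M)\le e^{2L},\qquad\tau(M(1,y))\le L^{20}.
\end{equation}
For distinct forms of weight at most $e^{O(L)}$, the error in \eqref{eq:ST} is $O(L^{-4})$ for all $t\ge y$. Partial summation gives
\begin{equation}\label{eq:pair}
P\{\lambda_g(Q_1)\in\mathcal I,\ \lambda_h(Q_1)\in\mathcal I'\}=\mu(\mathcal I)\mu(\mathcal I')+O(L^{-4}),
\end{equation}
and likewise for a single form.

\paragraph{Upper bound for $S(n)$}
Let $S^+(n)=\sum_kW_k\sum_{g\in\B_k}\omega_g\lambda_g(n)^2$. Then $S\ll S^+$ by Lemma \ref{lem:genus}, and $S^+(mq)\le4S^+(m)$ when $q\nmid m$. Fix $\alpha$ with $1/(1+s)<\alpha<1$. By \eqref{eq:omega},
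\begin{equation}\label{eq:converge}
\sum_k\sum_{g\in\B_k}(W_k\omega_g)^\alpha\ll\sum_kk^{1-\alpha(2+2s)+o(1)}<\infty .
\end{equation}
Put $K=e^{3L/s}$. By \eqref{eq:divisors}, the degrees $k>K$ contribute $O(e^{4L}K^{-2s})=O(e^{-2L})$ to $S^+(M)$. Since $t\mapsto t^\alpha$ is subadditive, the $\alpha$th power of the remaining part is at most
\[
L^{40}\sum_{k\le K}\sum_{g\in\B_k}(W_k\omega_g)^\alpha\prod_{i\le j}|\lambda_g(Q_i)|^{2\alpha}.
\]
By \eqref{eq:pair} and \eqref{eq:converge}, this has expectation $O\big(L^{40}(\Cat(\alpha)+o(1))^j\big)$. Note that $\alpha^{-1}\log\Cat(\alpha)\ge-1$. By Markov's inequality, it is therefore likely that
\[
S^+(M)\le\exp\big((\alpha^{-1}\log\Cat(\alpha)+o(1))L\big).
\]
Apply Lemma \ref{lem:transfer} with $\mathcal Q_m$ the set of all primes, and let $\alpha$ decrease to $1/(1+s)$. This proves the upper bound using only the first condition in \eqref{eq:order}.

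\paragraph{Lower bound for $S(n)$}
Now put
\[
\alpha=\frac1{1+s},\qquad a=\frac{\Cat'(\alpha)}{\Cat(\alpha)},\qquad I=\alpha a-\log\Cat(\alpha).
\]
Strict convexity of $\log\Cat$ gives $I>0$, and $a-(1+s)I=-\gamma(s)$. Fix $0<\eps<I/20$ and let $K=e^{(I/2+2\eps)L}$.

\emph{Step 1: a large family survives the small primes.}
By \eqref{eq:order}, there is a constant $B$ with $\sum_{K<k\le BK}W_k\gg K^{-2s}$. Each term is $O(K^{-1-2s})$. So $\gg K$ degrees $k\in(K,BK]$ have $W_k\gg K^{-1-2s}$. Apply Lemma \ref{lem:small} to each of them, with $z=y$ and a sufficiently small exponent in place of $\eps$. By Markov's inequality, it is likely that the conclusion holds for at least half of these degrees. We obtain a family $\mathcal F$ of forms of these degrees, determined by $M(1,y)$, such that
\begin{equation}\label{eq:family}
|\mathcal F|\gg K^2e^{-\eps L},\qquad
\lambda_g(M(1,y))^2\|\xi_g\|^2\ge K^{-1}e^{-\eps L}\quad(g\in\mathcal F).
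\end{equation}
Condition on $M(1,y)$. This does not change the law of the $Q_i$.

\emph{Step 2: some forms have large eigenvalues.}
Divide $[-2,2]$ into finitely many intervals of equal length. Let $\lambda_-$ and $\lambda_+$ be the infimum and the supremum of the absolute value on the interval containing $\lambda$. Put
\[
\Cat_\pm=\int\lambda_\pm^{2\alpha}d\mu,\qquad
d\mu_-=\Cat_-^{-1}\lambda_-^{2\alpha}d\mu,\qquad
a_-=\int\log\lambda_-^2\,d\mu_- .
\]
Fix the partition, independently of $x$, so fine that $|a_--a|\le\eps/4$ and $|\log(\Cat_\pm/\Cat(\alpha))|\le\eps/4$.

Call $g$ \emph{large} if $\prod_{i\le j}\lambda_g(Q_i)_-^2\ge e^{(a-\eps)L}$. Let $\theta$ be the probability of the same inequality for $j$ independent variables with law $\mu$. For independent variables with law $\mu_-$, the logarithm of the product is likely to lie within $\eps L/2$ of $aL$, by the law of large numbers. Changing the measure back to $\mu$ gives, for large $x$,
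\[
\theta\ge\tfrac12\,\Cat_-^{\,j}\,e^{-\alpha(a+\eps/2)L}\ge e^{-(I+\eps)L}.
\]
In particular, $|\mathcal F|\theta\gg e^{2\eps L}\to\infty$.

Let $g\ne h$. By \eqref{eq:pair}, the intervals containing $\lambda_g(Q_i)$ and $\lambda_h(Q_i)$, $i\le j$, have the joint law that they would have for $2j$ independent variables with law $\mu$, up to a factor $(1+O(L^{-4}))^j=1+o(1)$ in every probability. Thus one form is large with probability $(1+o(1))\theta$, and two are both large with probability $(1+o(1))\theta^2$, uniformly. By Chebyshev's inequality, it is likely that $\mathcal F$ contains at least $|\mathcal F|\theta/2$ large forms.

\emph{Step 3: most large forms dominate their degree.}
For $g\in\mathcal F\cap\B_k$, put
\[
Y_g=\sum_{h\in\B_k,\ h\ne g}\ \prod_{i\le j}\lambda_h(Q_i)_+^2 .
\]
By subadditivity and the comparison in Step 2, $E[Y_g^\alpha;\,g\text{ large}]\ll K\theta\,\Cat_+^{\,j}$. Markov's inequality gives
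\begin{align*}
P\{g\text{ large},\ Y_g>e^{(a-I/4)L}\}
&\ll\theta\,e^{(I/2+3\eps+\log\Cat(\alpha)-\alpha a+\alpha I/4)L}\\
&\le\theta\,e^{(3\eps-I/4)L}=o(\theta).
\end{align*}
The expected number of such $g$ is $o(|\mathcal F|\theta)$. Hence it is likely that some $g\in\mathcal F$ is large and has $Y_g\le e^{(a-I/4)L}$.

\emph{Step 4: conclusion.}
Take such a $g\in\B_k$, and let $q\nmid M$ be a prime with $|\lambda_g(q)|\ge1/L$. By \eqref{eq:family},
\[
\|\lambda_g(Mq)\xi_g\|^2\ge L^{-2}K^{-1}e^{(a-2\eps)L}.
\]
By Lemma \ref{lem:genus}, \eqref{eq:omega} and \eqref{eq:divisors},
\[
\Big\|\sum_{h\in\B_k,\ h\ne g}\lambda_h(Mq)\xi_h\Big\|^2\le L^{40}K^{-1+o(1)}Y_g\le K^{-1}e^{(a-I/4+o(1))L}.
\]
The second quantity is negligible compared with the first. Therefore
\[
S(Mq)\ge W_k\|u_k(Mq)\|^2\ge K^{-2-2s}e^{(a-3\eps)L}=e^{-(\gamma(s)+(7+4s)\eps)L}.
\]
By \eqref{eq:ST}, the condition $|\lambda_g(q)|\ge1/L$ excludes a proportion $O(1/L)$ of the primes up to any $t\ge y$. Lemma \ref{lem:transfer} now gives the same lower bound for $S(n)$ for all but $o(x)$ integers $n\le x$. Since $\eps$ is arbitrarily small, the proof is complete. \qed

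\section{Proof of Theorem \ref{thm:ceiling}}
\label{app:ceiling}

Fix $\eps,\eta\in(0,1)$. Choose a large degree $k$ with $W_k>0$, and put $z=\exp((\log k)^{11})$. Both stay fixed while $x\to\infty$. If $k$ is large enough in terms of $\eta$, then \eqref{eq:poisson} fails with probability at most $\eta$. Moreover, by Lemma \ref{lem:small}, with probability at least $1-\eta$ some $g_0\in\B_k$ has $\lambda_{g_0}(M(1,z))\xi_{g_0}\ne0$. Condition on $M(1,z)$, whose law does not depend on $x$, and fix such a $g_0$. For $g\in\B_k$, put
\[
X_g=|\lambda_g(M(1,z))|\,\|\xi_g\|\prod_{i\le J}|\lambda_g(Q_i)| .
\]
When \eqref{eq:poisson} holds, $X_g=\|\lambda_g(M)\xi_g\|$.

\emph{Step 1: $X_{g_0}$ is not too small.}
Call $q$ \emph{bad} if $\lambda_{g_0}(q)^2<(\log q)^{-1/2}$. For $t\ge z$ we have $\log k\le(\log t)^{1/11}$, so by \eqref{eq:ST} there are $O(\pi(t)(\log t)^{-1/4})$ bad primes in $(t,2t]$. The sum of $1/q$ over bad $q>z$ is therefore $O((\log z)^{-1/4})$. For large $k$, with probability at least $1-\eta$, no $Q_i$ is bad.

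Let $\phi(q)=\max\{\log\lambda_{g_0}(q)^2,-\frac12\log\log q\}$. As functions of $\lambda$, the truncated logarithm $\max\{\log\lambda^2,-\frac12\log\log t\}$ and its square have total variation $O((\log\log t)^2)$. Hence \eqref{eq:ST} shows that the average of $\phi$ over the primes up to $t$ tends to $\int\log\lambda^2d\mu=-1$, and that the average of $\phi^2$ is bounded. By partial summation, the compound Poisson sum $\sum_{i\le J}\phi(Q_i)$ has mean $(-1+o(1))L$ and variance $O(L)$. By Chebyshev's inequality, with probability at least $1-\eta-o(1)$,
\begin{equation}\label{eq:g0}
X_{g_0}^2\ge e^{-(1+\eps)L}.
\end{equation}

\emph{Step 2: one term dominates.}
Put $R=4|\B_k|/\eta$ and let $g\ne h$ belong to $\B_k$. By \eqref{eq:ST}, the primes with $|\lambda_g(q)|\ge1$ and $1/4\le|\lambda_h(q)|\le1/2$ have positive density. The number $J'$ of the $Q_i$ in this set is Poisson with mean tending to infinity, and it is independent of the other $Q_i$. Realize these $J'$ primes as the first terms of an infinite independent sequence, and condition on everything except $J'$.

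Whether $X_g$ or $X_h$ vanishes does not depend on $J'$. If neither does, then $X_g/X_h$ at least doubles when $J'$ increases by one. So at most $2\log_2R+1$ values of $J'$ put this ratio in $[1/R,R]$, and their total probability tends to zero. There are only finitely many pairs. With probability $1-o(1)$, therefore, the largest $X_g$ is at least $R$ times each of the others.

\emph{Step 3: conclusion.}
Let $g$ give the largest term, and let $q\nmid M$ satisfy $|\lambda_g(q)|\ge\eta$. Then
\[
\|u_k(Mq)\|\ge\eta X_g-2|\B_k|X_g/R\ge\eta X_{g_0}/2 .
\]
By \eqref{eq:g0}, $S(Mq)\ge e^{-(1+2\eps)L}$ for large $x$. The condition on $q$ excludes a proportion $O(\eta)$ of the primes up to any $t\ge y$. By Lemma \ref{lem:transfer}, only $O(\eta x)+o(x)$ integers $n\le x$ have $S(n)<e^{-(1+2\eps)L}$, with an absolute implied constant. Since $\eta$ and $\eps$ are arbitrary, the first assertion follows from \eqref{eq:S}.

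If $f_\A$ is infinitely differentiable, the first condition in \eqref{eq:order} holds for every $s$. The second assertion then follows from Theorem \ref{thm:main}, because $\gamma(s)\to1$. \qed

\section{Proof of Proposition \ref{prop:rare}}
\label{app:rare}

For part 1, choose $k$ with $W_k>0$ and so large that some $\xi_g$ is nonzero, which is possible by part 2 of Lemma \ref{lem:genus}. By the Rankin--Selberg theorem, $x^{-1}\sum_{n\le x}\lambda_g(n)\lambda_h(n)$ tends to $c_g\delta_{gh}$ with $c_g>0$, cf.\ \cite{Iwaniec}. The average of $\|u_k(n)\|^2$ thus tends to $\sum_gc_g\|\xi_g\|^2>0$, and \eqref{eq:S} applies.

For part 2, fix $\alpha\in(1/(1+s),1)$ and $\theta\in(\Cat(\alpha),1)$. Let $j$ be large and put $K=e^{j/s}$. Let $n$ be the product of $j$ independent primes, each uniform among the primes up to $\exp(Bj^2)$. They are distinct with probability $1-o(1)$. If the constant $B$ is large, \eqref{eq:ST} gives $E|\lambda_g(q)|^{2\alpha}\le\theta$ for each factor $q$ and all forms of degree at most $K$.

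Consider the part of $S^+(n)$ with $k\le K$. By subadditivity and \eqref{eq:converge}, its $\alpha$th power has expectation $O(\theta^j)$ on the event that the primes are distinct. The other degrees contribute $O(4^jK^{-2s})=O((4/e^2)^j)$. So there is a $c'>0$ such that, for every large $j$, some $n$ with $j$ distinct prime factors has $S(n)\le e^{-c'j}$ and $\log n\le Bj^3$. \qed

\section{Proof of Proposition \ref{prop:regions}}
\label{app:regions}

\paragraph{A restriction estimate}
Here and in \eqref{eq:jump}, $k$ may have either parity and the sphere may have any dimension at least two. Let $Y\in H_k$ have norm one, so that $-\Delta Y=\beta_kY$ with $\beta_k=k(k+d-2)$. We use Rellich's identity, as in \cite{HT}. Let $\mathcal S$ be an equator, and let $F$ be a smooth vector field equal to the unit normal on $\mathcal S$. The divergence of
\[
2(F\cdot\nabla Y)\nabla Y+(\beta_kY^2-|\nabla Y|^2)F
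\]
is $O(|\nabla Y|^2+\beta_kY^2)$, because the second derivatives cancel. Integrate it over a hemisphere. Writing $Y|_{\mathcal S}=\sum_{i\le k}Y_i$ for the harmonic expansion on $\mathcal S$, we get
\[
\|\partial_nY\|_{\mathcal S}^2+\sum_{i\le k}\big(\beta_k-i(i+d-3)\big)\|Y_i\|_{\mathcal S}^2\ll k^2 .
\]
The coefficient in the sum is at least $k$, and it is at least $k^2/2$ for $i\le k/2$. Hence
\begin{equation}\label{eq:restrict}
\|\partial_nY\|_{\mathcal S}\ll k,\qquad\|Y\|^2_{\mathcal S}\ll k,\qquad\sum_{i\le k/2}\|Y_i\|^2_{\mathcal S}\ll1 .
\end{equation}

\paragraph{Upper bounds for $W_k$}
Let $G$ be the intersection of the sphere with a convex polyhedral cone, and let $\psi$ be smooth. Green's formula reads
\begin{equation}\label{eq:green}
\beta_k\int_G\psi Y=-\int_GY\Delta\psi+\int_{\partial G}(Y\partial_n\psi-\psi\,\partial_nY).
\end{equation}
The boundary lies in finitely many equators, so by \eqref{eq:restrict} the right side is $O(k)$. Thus
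\begin{equation}\label{eq:jump}
\text{the component of $\psi1_G$ in $H_k$ has norm $O(1/k)$}.
\end{equation}
In case 1, $f_\A=1_G$, and so $W_k\ll k^{-2}$.

In case 2, write $\A=\{v:a_i\cdot v\le1\text{ for all }i\}$ without redundant constraints. The function $\Psi(t)=P\{rt\le1\}$ is smooth on $\R$, equals one for $t\le0$, and has negative derivative for $t>0$. We have $f_\A=\min_i\psi_i$ with $\psi_i(u)=\Psi(a_i\cdot u)$, and $f_\A=\psi_i$ on the cell $G_i$ where $a_i\cdot u$ is largest. Sum \eqref{eq:green} over the cells. The terms containing $\partial_nY$ cancel, because $f_\A$ is continuous.

Each remaining boundary term is an integral $\int_{G'}\psi Y$ over a polyhedral part $G'$ of an equator, with $\psi$ smooth. By \eqref{eq:restrict}, the components $Y_i$ with $i\le k/2$ contribute $O(1)$. By \eqref{eq:jump} on the equator, the part of $\psi1_{G'}$ of degree above $k/2$ has norm $O(k^{-1/2})$, so the other components also contribute $O(1)$. Hence $\beta_k\int f_\A Y=O(1)$ and $W_k\ll k^{-4}$.

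\paragraph{Lower bounds for the tails}
Let $f_e(u)=f_\A(u)+f_\A(-u)$. Let $R_t$ be the rotation through the angle $t$ in a fixed plane, and put $\delta_tf=f\circ R_t+f\circ R_{-t}-2f$. We claim that, for a suitable plane and all small $t>0$,
\begin{equation}\label{eq:diff}
\|\delta_tf_e\|^2\gg t^{2s},
\end{equation}
with $s=1/2$ in case 1 and $s=3/2$ in case 2.

In case 1, $f_e$ is constant on the cells of a hyperplane arrangement. It takes both values $0$ and $1$ on such cells, since $0<p_\A<1/2$. So it jumps across some wall. Rotate in the plane spanned by a generic point of the wall and the normal to the wall. Then $|\delta_tf_e|=1$ on a set of measure $\gg t$.

In case 2, take a point in the relative interior of a face of $\A$ of dimension $d-2$, and let $u_0$ be its direction. Near $u_0$ we have $f_\A=\min(\psi_1,\psi_2)$, say, and $\psi_1-\psi_2$ vanishes on a wall with nonzero normal derivative. Rotating as before gives $\delta_tf_\A\le-ct$ on a set of measure $\gg t$, for some $c>0$. A minimum of finitely many smooth functions satisfies $\delta_tf_\A\le O(t^2)$ everywhere. So the term $f_\A(-u)$ cannot cancel this contribution, and \eqref{eq:diff} follows.

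On $H_k$, the rotation $R_t$ has eigenvalues $e^{ijt}$ with $|j|\le k$. Summing over even $k$ and using the upper bounds above,
\[
t^{2s}\ll\sum_k\min(1,kt)^4\,W_k\ll t^4K^{4-2s}+\sum_{k>K}W_k .
\]
Since $2s<4$, the choice $t=c'/K$ with $c'$ small gives the second condition in \eqref{eq:order}.

\paragraph{The smooth cases}
For the half-space $\{a\cdot v\le1\}$, the function $f_\A(u)=\Psi(a\cdot u)$ is smooth. The function $f_e(u)=1+\Psi(|a\cdot u|)$ is not constant, but all its derivatives vanish on an equator. So it is not a polynomial. The complementary half-space has the same $W_k$.

For the ellipsoid $\{v'Qv\le1\}$, the function $f_\A(u)=P\{r^2\le1/(u'Qu)\}$ is smooth and even. On the great circle through two eigenvectors with different eigenvalues, $u'Qu=a+b\cos2\varphi$ with $b\ne0$, and this has complex zeros in $\varphi$. As $d$ is even, the distribution function of $r^2$ extends to a transcendental entire function. The restriction of $f_\A$ to the circle therefore has an essential singularity in $\varphi$, so it is not a trigonometric polynomial. \qed

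\end{document}
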